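\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\Large\textbf{On Dubins Tours Through Dense Random Points:\\ A $(3/2+\eps)$-Approximation and a Threshold for Heading Discretization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dubins traveling salesman problem on $n$ points drawn independently from a density $f$ that is continuous on a polygon and zero outside it. The turning radius is fixed and $n\to\infty$. We define a constant $\Lambda(f)$ by a linear program over closed curves, and prove that with high probability the optimal length lies between $(\Lambda(f)-\eps)n^{2/3}$ and $(\frac32\Lambda(f)+\eps)n^{2/3}$. The factor $3/2$ depends on neither the density nor the turning radius. A randomized algorithm attains the upper bound with $O(n^{1/3})$ equally spaced headings. It takes $O(n^{4/3})$ operations, given data that depend only on $f$ and $\eps$. We then show that fewer headings do not suffice for all densities. For every $K$ there is a continuous density on which the best tour with $o(n^{1/3})$ equally spaced headings is at least $K$ times longer than optimal, even after all headings are re-optimized and $o(n)$ points are reinserted.
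\end{abstract}

\section{Introduction}

The Dubins vehicle \cite{dubins} is a standard model of a fixed-wing aircraft. It moves forward at unit speed, and its position $(x,y)$ and heading $\alpha$ satisfy
\[
\dot x=\cos\alpha,\qquad \dot y=\sin\alpha,\qquad |\dot\alpha|\le 1/R_{\min}.
\]
The Dubins traveling salesman problem (TSP) asks for the shortest closed trajectory through $n$ given points. A common method allows $d$ equally spaced headings at each point and solves the resulting generalized TSP (GTSP) \cite{leny}.

Sadeghi and Smith \cite{ss} proposed to take $d$ small and to repair the tour afterwards by solving three-point problems. On well-separated points their repaired tours nearly match those of a fine discretization. On dense instances they observed that the choice of $d$ matters more. This raises two questions. First, how close to optimal can an efficient method be on dense instances? Second, how many headings does it need, and can repairing the headings make up for having too few? We address both questions for random points.

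\emph{Related work:} For the Euclidean TSP on random points, the optimal length is asymptotic to a constant times $\sqrt n\int f^{1/2}$ \cite{bhh}, and Karp gave an asymptotically optimal algorithm for uniform points \cite{karp}. Savla, Frazzoli and Bullo \cite{sfb} showed that the optimal Dubins tour through uniform points in a rectangle has length of order $n^{2/3}$. Their recursive bead-tiling algorithm attains this order. The proven ratio is a large constant, and it grows with the turning radius.

Adler and Karaman \cite{ak} found the order of growth for a wide class of vehicles. Adler, Gal and Karaman \cite{agk} studied the dependence on the density. For the Dubins vehicle their lower bound is proportional to $n^{2/3}\int f^{2/3}$. They match it, up to a factor independent of $f$, only for vehicles that can reverse every motion, and they note that no such characterization holds otherwise \cite[Remark~2]{agk}. To our knowledge, no approximation ratio independent of $f$ was known for the Dubins vehicle. The three-point problem itself has since been solved without a distance assumption \cite{chenshima}.

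Our proofs draw on several earlier ideas. A smooth curve can pass through order $n^{1/3}$ random points \cite{dots}, and a limit constant exists for convex chains \cite{ab}. Passing from a local rate to a variational problem follows the treatment of increasing subsequences in \cite{dz}. Covering the points in many small random rounds is R\"odl's method \cite{rodl}. Our final phase is a randomized form of the beads of \cite{sfb}.

\emph{Contributions:} For every density that is continuous on a polygon and zero outside it, we determine the asymptotic optimal length within a factor of $3/2$, and we give an algorithm that attains the upper bound. We also show that $n^{1/3}$ is the threshold for the number of equally spaced headings. If $d/n^{1/3}\to\infty$, the GTSP optimum is within $3/2+\eps$ of optimal for every such density. If $d/n^{1/3}\to0$, no constant works for all densities, and optimizing the headings afterwards does not change this. We do not prove that the optimal length divided by $n^{2/3}$ converges.

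Section~\ref{sec:prelim} collects standard facts, and Section~\ref{sec:form} states the problem and the main results. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:coarse} treats coarse discretizations. Two probabilistic lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We scale the plane so that $R_{\min}=1$. A \emph{Dubins curve} is a unit-speed curve whose heading is $1$-Lipschitz. Its signed curvature is $\kappa=\dot\alpha$, and its length is denoted by $|\cdot|$. A \emph{spline} is a Dubins curve made of finitely many arcs of constant curvature. A \emph{loop} is a spline that returns to its initial configuration. The shortest Dubins curve between two configurations at Euclidean distance $r$ is a spline \cite{dubins} of length at most $r+2+4\pi$.

We write $\delta=n^{-1/3}$, and ``w.h.p.'' means with probability tending to one. Constants $C$ and $c$ are positive and independent of $n$. We use the following facts.

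\begin{itemize}
\item[(F1)] On an interval of length $x$, the cubic whose end values differ by $h$ and whose end slopes are at most $v$ in absolute value satisfies $|y''|\le 6|h|/x^2+6v/x$.

\item[(F2)] The probability that $k$ independent uniform points in a triangle form a convex chain between two given vertices is $2^k/(k!\,(k+1)!)$ \cite{brsz}.

\item[(F3)] Fix a property of finite sets that is inherited by subsets. Let $Z$ be the size of the largest subset of $n$ independent points with that property. Then $\Pr(Z\ge\E Z+t)\le\exp(-t^2/(2\E Z+2t/3))$ \cite{blm}.

\item[(F4)] (Mecke's formula \cite{lp}.) For a Poisson process $\Pi$ with intensity measure $\nu$ and any $F\ge0$,
\[
\E\sum_{\text{distinct }\y_1,\dots,\y_r\in\Pi}F(\y_1,\dots,\y_r;\Pi)=\int\E F(\y_1,\dots,\y_r;\Pi\cup\{\y_1,\dots,\y_r\})\,d\nu^r .
\]

\item[(F5)] Suppose that a point process on a space of finite measure has correlation functions $\rho_r\le C^r$. The density of its $r$-point configurations is then $\sum_{q\ge0}\frac{(-1)^q}{q!}\int\rho_{r+q}$, where the last $q$ variables are integrated \cite[Ch.~5]{dvj}. Hence, if each $\rho_r$ tends in measure to $u^r$ under this bound, the process tends in total variation to a Poisson process of intensity $u$.
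\end{itemize}

\section{Problem Formulation}\label{sec:form}

\subsection{Tours Through Random Points}

Let $P$ be a closed bounded polygon. Throughout, $f$ is a probability density that is continuous on $P$ and zero outside $P$. This includes the uniform density on a polygon and every continuous density with compact support.

\begin{problem}[Dense Dubins TSP]\label{prob}
Given $n$ points drawn independently from $f$, find a cyclic order and a heading at each point that minimize the total length of the shortest Dubins curves between consecutive configurations.
\end{problem}

Let $L_n$ be the optimal length. A \emph{$d$-tour} is a tour whose headings at the points are multiples of $2\pi/d$. Let $L_n(d)$ be the length of the shortest $d$-tour, which is the GTSP optimum.

\subsection{The Collection Rate}

A vehicle collects dense points by weaving about a smooth course. A course of curvature $\kappa$ leaves only the range $[-1-\kappa,\,1-\kappa]$ for weaving. The following model measures how many points can be collected within such a range.

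Fix $a,b>0$ and a Poisson process of intensity $t$ in the plane. Let $N(\ell,h)$ be the largest number of its points on the graph of a function $y$ with Lipschitz derivative such that
\[
-a\le y''\le b\ \text{ on }[0,\ell],\qquad y(0)=y'(0)=y'(\ell)=0,\qquad y(\ell)=h .
\]
If there is no such function, let $N(\ell,h)=0$.

\begin{lemma}[Collection rate]\label{lem:rate}
There is a continuous symmetric function $\Gamma$ on $[0,\infty)^2$ such that
\begin{enumerate}
\item $\E N(\ell,0)/\ell\to t^{1/3}\Gamma(a,b)$ as $\ell\to\infty$;
\item $\E N(\ell,h)\le \ell\, t^{1/3}\Gamma(a,b)$ for all $\ell$ and $h$; and
\item $c\min(a,b)^{1/3}\le\Gamma(a,b)\le2\min(a,b)^{1/3}$ for an absolute constant $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $t=1$. Graphs with $h=0$ can be concatenated, so $\E N(\ell,0)$ is superadditive. Thus $\E N(\ell,0)/\ell$ converges to its supremum, which we call $\Gamma(a,b)$. The map $y\mapsto-y$ gives symmetry. Reflection in the line $x=\ell$ preserves $y''$, so a graph rising to height $h$ can be followed by a reflected one. This gives $2\E N(\ell,h)\le\E N(2\ell,0)$, which proves (ii).

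The map $(x,y)\mapsto(\lambda^{-1/3}x,\lambda^{1/3}y)$ preserves area and multiplies $y''$ by $\lambda$. Therefore $\Gamma(\lambda a,\lambda b)=\lambda^{1/3}\Gamma(a,b)$. The map $y\mapsto ty$ then gives (i) and (ii) for every $t$. Since $\Gamma$ is nondecreasing in each argument and $\Gamma(1,1)>0$, the lower bound in (iii) follows.

For the upper bound, take $t=1$ and $h=0$. The function $y+ax^2/2$ is convex. Its graph lies in the triangle bounded by its chord and its end tangents, which has area $a\ell^3/8$. Adding $ax^2/2$ preserves area, so (F2) gives
\[
\Pr(N(\ell,0)\ge k)\le\frac{(a\ell^3/4)^k}{(k!)^3}\le\Big(\frac{e^3a\ell^3}{4k^3}\Big)^k .
\]
Since $e^3<32$, we get $\E N(\ell,0)\le2a^{1/3}\ell+O(1)$, and (iii) follows by symmetry. Monotonicity and homogeneity give continuity for $a,b>0$. By (iii), $\Gamma$ extends continuously by zero to the boundary.
\end{proof}

We define the \emph{collection rate} at curvature $\kappa\in[-1,1]$ by $\gamma(\kappa)=\Gamma(1+\kappa,1-\kappa)$.

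\subsection{Main Results}

Call a continuous function $w\ge0$ with compact support \emph{admissible} if
\begin{equation}\label{eq:adm}
\int_\sigma w\,\gamma(\kappa)\,ds\le|\sigma|\qquad\text{for every loop }\sigma .
\end{equation}
We may think of $w$ as a price under which no loop earns more than its length. For $F\ge0$, define
\[
\|F\|=\sup_{w\text{ admissible}}\int wF,\qquad\qquad \Lambda(f)=\|f^{2/3}\| .
\]
The functional $\|\cdot\|$ is monotone and subadditive. A segment of length $r$ is part of a loop of length $2r+2\pi$. Hence a rectangle $R$ of length $r$ and width $\eta$ satisfies
\begin{equation}\label{eq:rect}
\|\mathbf 1_R\|\le\eta\,(2r+2\pi)/\gamma(0).
\end{equation}
In particular $\Lambda(f)$ is finite. It is positive because $\gamma\le2$.

\begin{theorem}[Approximation within $3/2$]\label{thm:main}
Let $f$ be continuous on a polygon and zero outside it, and let $\eps>0$.
\begin{enumerate}
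\item W.h.p.\ $L_n\ge(\Lambda(f)-\eps)\,n^{2/3}$.
\item There are a constant $C_1$ and a randomized algorithm, both depending only on $f$ and $\eps$, with the following property. For any $d\ge C_1n^{1/3}$, w.h.p.\ the algorithm takes $O(n^{4/3})$ operations and returns a $d$-tour of length at most $(\frac32\Lambda(f)+\eps)\,n^{2/3}$.
\end{enumerate}
\end{theorem}

An operation is an elementary operation on real numbers or a draw from a fixed distribution. The algorithm uses finitely many curves and constants that depend on $f$ and $\eps$ but not on $n$. The cost of finding them is not counted.

\begin{theorem}[Coarse discretization]\label{thm:coarse}
For every $K$ there is a continuous density with compact support for which the following holds. Let $d=o(n^{1/3})$ and $k=o(n)$. Let $T$ be a $d$-tour of length at most $2L_n(d)$. Let $T'$ be a tour, with arbitrary headings, in which all but at most $k$ of the consecutive pairs of $T$ are still consecutive. Then w.h.p.\ $|T'|\ge KL_n$ for all such $T$ and $T'$.
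\end{theorem}

Reinserting one point breaks at most three consecutive pairs. Theorem~\ref{thm:coarse} therefore covers the post-processing of \cite{ss} with any number of heading updates and $o(n)$ reinsertions. It does not cover a linear number of reinsertions.

\begin{remark}[Large and small environments]
We have $\gamma(\kappa)\le\gamma(0)$. To see this, add four consecutive weaving graphs to a course whose second derivative is $\kappa,-\kappa,-\kappa,\kappa$ on four equal intervals. It follows that $\Lambda(f)\ge\gamma(0)^{-1}\int f^{2/3}$.

Conversely, apply \eqref{eq:adm} to all translates of the loop formed by two segments of length $H$ and two unit semicircles. This gives $\|F\|\le(1+\pi/H)\gamma(0)^{-1}\int F^+$, where $F^+$ is the supremum of $F$ within distance $H+2$. Thus $\Lambda(f)/\int f^{2/3}\to1/\gamma(0)$ as a fixed density is dilated.

In contrast, let $f$ be uniform on a square of side $r\to0$. A Dubins curve of length one spends time $O(r)$ within distance $r$ of the square. A price of order $1/r$ is therefore admissible there, and $\Lambda(f)/\int f^{2/3}\to\infty$. \hfill$\bullet$
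\end{remark}

\section{Lower Bound on the Optimal Tour}\label{sec:lower}

We first bound the number of points on a short curve in terms of its average curvature.

\begin{lemma}[Points on a short curve]\label{lem:short}
Let $g\ge f$ be bounded and uniformly continuous, let $\eps>0$, and put $s=n^{-1/4}$. W.h.p.\ every Dubins curve of length $s$, with initial point $\x$ and average curvature $\bar\kappa$, contains at most
\[
\big(\gamma(\bar\kappa)\,g(\x)^{1/3}+\eps\big)\,s\,n^{1/3}
\]
of the points.
\end{lemma}

\begin{proof}
We may assume that the curve meets $P$. Rotate the axes by a multiple of $2\pi/n$ so that the curve is a graph with $|y'|\le3s$. Then $|y''|\le1+s$ for large $n$. Prolong the graph along its end tangents, by between $1/n$ and $2/n$, to abscissae in $n^{-3}\mathbb Z$. By (F1), we can add cubics to the two extensions so that the end values and end slopes also lie in $n^{-3}\mathbb Z$, while $|y''|\le1+s$ still holds.

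The rotation and the end data divide these graphs into $n^{O(1)}$ classes. The graphs of one class span an interval of length $(1+o(1))s$ and have a common mean second derivative $\kappa'=\bar\kappa+o(1)$. Subtract the parabola that has the same initial value and slope and has second derivative $\kappa'$. This preserves area. It turns the class into the family defining $N(\ell,h)$, with $a=1+s+\kappa'$ and $b=1+s-\kappa'$.

Fix $\eta>0$. All graphs of the class stay within $O(s)$ of $\x$. Except with exponentially small probability, the sample points in this region can be coupled with a subset of a Poisson process of intensity $(g(\x)+\eta)n$. Let $Z$ be the largest number of sample points on a graph of the class. Lemma~\ref{lem:rate}(ii) and the continuity of $\Gamma$ give, for small $\eta$ and large $n$,
\[
\E Z\le\big(\gamma(\bar\kappa)g(\x)^{1/3}+\eps/2\big)\,s\,n^{1/3}.
\]
By (F3), $Z$ exceeds its mean by $\eps sn^{1/3}/2$ with probability at most $\exp(-cn^{1/12})$. A union bound over the classes completes the proof.
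\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix an admissible $w$ and a bounded Lipschitz function $g\ge f$ with $\inf g>0$. In this proof, $C$ depends only on $w$, $g$ and $P$. Cover an optimal tour by $\lceil L_n/s\rceil$ consecutive curves of length $s$, with initial points $\x_j$ and average curvatures $\kappa_j$. Sum the function $wg^{-1/3}$ over the sample. The law of large numbers and Lemma~\ref{lem:short} give, w.h.p.,
\begin{equation}\label{eq:weighted}
n^{2/3}\Big(\int wfg^{-1/3}-\eps\Big)\le\sum_jw(\x_j)\gamma(\kappa_j)\,s+C\eps\,(L_n+1).
\end{equation}

Fix a large $H$, and group the curves into consecutive batches of length $H+O(s)$, with one shorter batch at the end. For each batch, form the spline that starts in the same configuration and has constant curvature $\kappa_j$ on its $j$th piece. Its heading agrees with that of the tour at the junctions and differs by at most $2s$ between them. Its position therefore differs by $O(Hs)=o(1)$.

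The tour stays in a bounded region, so this spline can be closed into a loop at extra length at most $C$. Apply \eqref{eq:adm} to each such loop, and use the uniform continuity of $w$. We obtain
\[
\sum_jw(\x_j)\gamma(\kappa_j)\,s\le(1+C/H+o(1))\,L_n+C .
\]
We substitute this into \eqref{eq:weighted}, with $\eps$ small and $H$ large. It follows that $L_n/n^{2/3}$ w.h.p.\ exceeds any number below $\int wfg^{-1/3}$.

The density $f$ is upper semicontinuous, so $g_k(\x)=1/k+\sup_\y(f(\y)-k|\x-\y|)$ decreases to $f$. Hence $\int wfg_k^{-1/3}$ increases to $\int wf^{2/3}$. Taking the supremum over $w$ proves the claim.
\end{proof}

\section{Approximation Algorithm}\label{sec:alg}

The algorithm flies along randomly moved copies of a few fixed curves and weaves to collect points. The copies cross at angles much larger than $\delta$. As we will show, each copy therefore sees the remaining points as a fresh Poisson process. When a fraction $t$ of the points remains, the collection rate falls by the factor $t^{1/3}$. The constant $3/2$ is the integral $\int_0^1t^{-1/3}dt$. The last few points are added by three-point insertions.

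\subsection{Templates}

We use random motions $\y\mapsto\mathrm{Rot}_\psi\,\y+\xi$. The angle $\psi$ is uniform on a small interval around zero. The vector $\xi$ is independent of $\psi$ and has a continuous density $\varphi$ supported near the origin. For an arc $e$ of curvature $\kappa_e$, the expected arclength of the moved arc has the continuous density
\[
b_e(\x)=\E\int_e\varphi(\x-\mathrm{Rot}_\psi\,\y)\,ds(\y).
\]

\begin{lemma}[Templates]\label{lem:templates}
For every $\eps>0$ there are a continuous compactly supported function $g\ge0$ with $g>f$ on $P$, a random motion, and finitely many splines $\sigma_i$ with weights $\lambda_i>0$, such that
\begin{enumerate}
\item $\sum_e\lambda_e\,b_e\,\gamma(\kappa_e)\ge g^{2/3}$ on $P$, where $e$ runs over all arcs and $\lambda_e$ is the weight of the spline containing $e$;
\item $\sum_i\lambda_i(|\sigma_i|+C_0)\le\Lambda(f)+\eps$, where $C_0$ bounds the Dubins distance from the end of any moved spline to the start of any other; and
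\item every arc has length at most one, and the numbers $|\kappa_e|$ are distinct and less than one.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta>0$ be small. Extend $f^{2/3}$ from $P$ to a continuous nonnegative function that has the same maximum and vanishes beyond distance $\eta$ from $P$. Add $\eta$ times a fixed nonnegative, continuous, compactly supported function that equals one on $P$. Call the result $G$, and put $g=G^{3/2}$. The $\eta$-neighborhood of $\partial P$ is covered by boundedly many rectangles of width $2\eta$. By \eqref{eq:rect}, $\|G\|\le\Lambda(f)+O(\eta)$.

Choose the random motion so small that $G(\mathrm{Rot}_{-\psi}(\x-\xi))\ge(1-\eta)G(\x)$ for all $\x\in P$. For a loop $\sigma$, let $a_\sigma=\sum_{e\subset\sigma}b_e\gamma(\kappa_e)$. Put $B=\|G\|/(1-2\eta)$. We claim that some finite combination of loops satisfies
\[
\sum_i\lambda_ia_{\sigma_i}>G\ \text{ on }P,\qquad\qquad\sum_i\lambda_i|\sigma_i|\le B .
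\]

Suppose not. The combinations with $\sum_i\lambda_i|\sigma_i|\le B$ then form a convex subset of $C(P)$ that misses the open convex set $\{F:F>G\}$. By the Hahn--Banach and Riesz theorems, there is a probability measure $\nu$ on $P$ such that, for every loop $\sigma$,
\[
\frac{B}{|\sigma|}\int a_\sigma\,d\nu\le I:=\int G\,d\nu .
\]
Let $w(\y)=\E\int\varphi(\x-\mathrm{Rot}_\psi\,\y)\,d\nu(\x)$. Then $\int a_\sigma\,d\nu=\int_\sigma w\gamma(\kappa)\,ds$, so $(B/I)w$ is admissible. By the choice of the motion, $\int wG\ge(1-\eta)I$. Thus $\|G\|\ge(1-\eta)B>\|G\|$, a contradiction.

Now traverse each loop $H$ times and divide its weight by $H$. This leaves the coverage and $C_0$ unchanged, and makes $C_0\sum_i\lambda_i$ as small as we wish. Finally, cut the curves into arcs of length at most one, and perturb the curvatures so that (iii) holds. The perturbed splines need not be closed. Since $\gamma$ is continuous and the coverage inequality is strict, a small perturbation preserves (i) and (ii).
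\end{proof}

We call the splines $\sigma_i$ \emph{templates}.

\subsection{Collecting Points in Rounds}

Fix small constants $\eps,\eps_0>0$. The constants $\ell$, $\zeta$ and $M$ are chosen below. Cut each arc $e$ into pieces of length $\ell\delta$, ignoring the remainder. On a piece, let $(x,y)$ denote the point at arclength $x\delta$ with signed normal offset $y\delta^2$. The \emph{block} of the piece is the set $\{0\le x<\ell,\ |y|\le\ell^2\}$. Its area element is $(1+O(\delta^2))\,dx\,dy/n$.

A \emph{chain} is a set of points in a block that lie on a graph with $y=y'=0$ at both ends and
\begin{equation}\label{eq:chain}
-(1-\eps)(1+\kappa_e)\le y''\le(1-\eps)(1-\kappa_e).
\end{equation}
We also require that the slopes at these points are multiples of $\zeta$, and that their abscissae are at least $\zeta$ from each other and from the ends. Whether two states $(x,y,y')$ can be joined under \eqref{eq:chain} is decided by two quadratic inequalities. A largest chain is therefore a longest path in an acyclic graph with $O(1)$ vertices per point. We break ties by a fixed rule in block coordinates.

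The normal offset $r(s)=\delta^2y(s/\delta)$ produces a planar curve of curvature
\[
\frac{(1-\kappa_er)\big(\kappa_e(1-\kappa_er)+r''\big)+2\kappa_er'^2}{\big((1-\kappa_er)^2+r'^2\big)^{3/2}}=\kappa_e+y''+O(\delta^2).
\]
By \eqref{eq:chain}, $|\kappa_e+y''|\le1-\eps(1-|\kappa_e|)$. Rounding the headings at the chain points to multiples of $2\pi/d$ changes the slopes $y'$ by $O(1/(d\delta))$. By (F1), it changes $y''$ by $O(1/(d\delta\zeta))$. The margin absorbs this change when $d\ge C_1n^{1/3}$. Thus the vehicle can follow a template and visit one chain in every block with the allowed headings. The length increases by a factor $1+o(1)$.

Let $\mu_e(u)$ be the expected size of a largest chain in a Poisson process of intensity $u$ in block coordinates. We choose $\ell$ large and then $\zeta$ small, so that
\begin{equation}\label{eq:mu}
\mu_e(u)\ge(1-\eps)\,\ell\,\gamma(\kappa_e)\,u^{1/3}\qquad\text{for all $e$ and all }u\in[\eps_0,\max g].
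\end{equation}
To see that this is possible, replace $1-\eps$ by $1-2\eps$ in \eqref{eq:chain} and drop the conditions involving $\zeta$. By Lemma~\ref{lem:rate}, the rate is then $(1-2\eps)^{1/3}\gamma(\kappa_e)u^{1/3}$, and $(1-2\eps)^{1/3}>1-\eps$. By (F1), an optimal set for this problem is almost surely a chain for all small $\zeta$. Fatou's lemma gives \eqref{eq:mu} with room to spare for each fixed $u$. Since $\mu_e$ is nondecreasing, finitely many values of $u$ suffice.

Put $\beta=3/(2(1-\eps)^2)$. The algorithm has four steps.
\begin{enumerate}
\item Add dummy points to the sample to form a Poisson process of intensity $ng$. This is possible w.h.p., because $g\ge(1+c)f$. Mark all points as live.
\item In each of $M$ rounds, place a Poisson number of independently moved copies of each $\sigma_i$, with mean $\beta\lambda_in^{2/3}/M$. Every block of every copy selects a largest chain among the points that were live at the start of the round. The selected points cease to be live.
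\item Visit the remaining sample points as described in Section~\ref{sec:insert}.
\item Join all the curves in any order. Keep one configuration for each sample point, and connect consecutive configurations by shortest Dubins curves.
\end{enumerate}

\begin{proposition}[Few points remain anywhere]\label{prop:rounds}
If $M$ is large enough, then w.h.p.\ every cell of the square grid of side $n^{-0.41}$ contains at most $2\eps_0n^{0.18}$ live sample points after step (ii).
\end{proposition}

\begin{proof}
For $\x\in P$, define $u_0=g(\x)$ and
\begin{equation}\label{eq:rec}
u_j=u_{j-1}\exp\Big(-\frac{\beta}{M}\sum_e\frac{\lambda_e\,b_e(\x)\,\mu_e(u_{j-1})}{\ell\,u_{j-1}}\Big).
\end{equation}
By Lemma~\ref{lem:indep} in the Appendix, a point at $\x$ is live after round $j$ with probability $u_j/u_0+o(1)$, uniformly on $P$.

Put $v_j=u_j^{2/3}$, and suppose that $u_{j-1}\ge\eps_0$. Then \eqref{eq:mu} and Lemma~\ref{lem:templates}(i) give
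\[
v_j\le v_{j-1}\exp\Big(-\frac{v_0}{(1-\eps)Mv_{j-1}}\Big)\le v_{j-1}-\frac{v_0}{M}.
\]
The last step uses $1-e^{-z}\ge(1-\eps)z$ for $0\le z\le\eps$, which applies on all of $P$ when $M$ is large. Since $v_M>0$, this inequality cannot hold in all $M$ rounds. Hence $u_M<\eps_0$ on $P$.

The expected number of live points of $P$ in a cell is therefore at most $(\eps_0+o(1))n^{0.18}$. By Lemma~\ref{lem:conc}, w.h.p.\ no cell exceeds its expectation by more than $n^{0.17}$.
\end{proof}

\subsection{Three-Point Insertion of the Remaining Points}\label{sec:insert}

\begin{proposition}[Insertion]\label{prop:insert}
Let $\eps_0\le1/2$. Suppose that a subset $U_0$ of the sample w.h.p.\ satisfies the cell bound of Proposition~\ref{prop:rounds}. Then w.h.p.\ the procedure below visits $U_0$ with length at most $C_2\eps_0^{2/3}n^{2/3}$, where $C_2$ depends only on $P$. Its headings can be taken to be multiples of $2\pi/d$ when $d\ge C_1n^{1/3}$.
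\end{proposition}

\begin{proof}
Define
\[
m_j=2\eps_0n\,4^{-j},\quad s_j=m_j^{-1/3},\quad r_j=2^jn^{-0.41},\quad \tau_j=m_j^{-0.52},\quad A=m_jr_j^2=2\eps_0n^{0.18}.
\]
We run phases $j=0,1,\dots$ as long as $m_j\ge n^{0.65}$. Let $U_j$ be the set of unvisited points at the start of phase $j$.

\emph{One phase.} Fix a disc that contains the unit neighborhood of $P$. Take a Poisson process of lines meeting this disc, with intensity $C_3m_j^{2/3}$ with respect to angle and signed distance from the center. On each line, place anchor configurations at spacing $9s_j$ with a uniformly random shift. Midway between consecutive anchors, center a box of length $s_j$ and width $2s_j^2$.

Each box that meets $U_j$ selects one of its points uniformly at random. That point is inserted between the two anchors. By (F1), two cubics with $|y''|\le3/8$ form a feasible three-point path. Since $s_j\ge\delta$, there is room to round the heading at the point. Each line costs $O(1)$, including the connection to the next line. The total cost of the phases is therefore w.h.p.\ $O(C_3\sum_jm_j^{2/3})=O(C_3\eps_0^{2/3}n^{2/3})$.

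We show that w.h.p.\ every phase starts with the following two properties:
\begin{itemize}
\item[(a)] each grid cell of side $r_j$ contains at most $A$ points of $U_j$;
\item[(b)] each grid cell of side $\tau_j$ contains fewer than $50$ points of $U_j$.
\end{itemize}

\emph{Survival probabilities.} Assume (a) and (b), and fix $\z\in U_j$. Put
\[
W=\sum_{\z'\in U_j,\ 0<|\z'-\z|\le2s_j}\min\Big(1,\frac{s_j^2}{|\z'-\z|}\Big).
\]
By (a), there are $O(m_jt^2)$ points within distance $t\ge r_j$ of $\z$. The points at distance at least $r_j$ thus contribute $O(m_js_j^3)=O(1)$. There are at most $9A$ nearer points. By (b), the $k$th nearest is at distance at least $c\tau_j\sqrt k$ when $k>450$. The nearer points thus contribute at most
\[
450+O\big(s_j^2\sqrt A/\tau_j\big)=450+O\big(n^{0.09}m_j^{-0.146}\big)=450+o(1).
\]
Hence $W$ is bounded by an absolute constant.

The boxes that contain $\z$ have total intensity $2\pi C_3/9$ and uniform direction. Such a box contains a given point $\z'$ with probability $O(s_j^2/|\z'-\z|)$, and only if $|\z'-\z|\le2s_j$. By Jensen's inequality, the lines that select $\z$ have intensity at least $(2\pi C_3/9)/(1+O(W))$. For a large absolute constant $C_3$, the point $\z$ survives the phase with probability at most $1/8$.

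A line cannot select two points that are less than $8s_j$ apart. Regard the random choices as marks on the lines. Within any set of diameter less than $8s_j$, the points are then selected by disjoint sets of marked lines. They therefore survive independently.

\emph{Maintaining (a) and (b).} We stop the process if (a) or (b) fails. A cell of side $r_{j+1}=o(s_j)$ starts phase $j$ with at most $4A$ points. By Chernoff's bound, it keeps more than $A$ points with probability $e^{-cA}$. This maintains (a).

A cell of side $\tau_j\le n^{-0.338}$ has diameter less than every $s_i$. Any $50$ sample points in it therefore survive $j$ phases with probability at most $4^{-50j}$. So (b) first fails in this cell with probability at most
\[
\big(n\,\tau_j^2\,4^{-j}\max f\big)^{50}=O(m_j^{-2}).
\]
There are $O(m_j^{1.04})$ such cells and $O(\log n)$ phases, so (b) holds throughout w.h.p.

After the last phase, (a) shows that $O(n^{0.65})$ points remain. We visit them one at a time, at total cost $o(n^{2/3})$.
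\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:templates}(ii), the curves of step (ii) and their connections w.h.p.\ have length at most $(\beta+\eps)(\Lambda(f)+\eps)n^{2/3}$. By Propositions~\ref{prop:rounds} and~\ref{prop:insert}, step (iii) adds at most $C_2\eps_0^{2/3}n^{2/3}$. Dropping the unneeded configurations in step (iv) does not increase the length. Taking $\eps$ and $\eps_0$ small gives the stated bound.

W.h.p.\ there are $O(n)$ blocks, each containing $O(\log n)$ points. With a grid of side $\delta$, we find the points of a block by scanning $O(n^{1/3})$ candidates. Phase $j$ has $O(m_j)$ boxes, each with $O(m_j^{1/3})$ candidates by (a). The total is $O(n^{4/3})$ operations.
\end{proof}

\section{Locally Optimizing a Coarsely Discretized Tour}\label{sec:coarse}

We now prove Theorem~\ref{thm:coarse}. The points lie near a circle of radius $1+\eta$. With free headings, the vehicle follows the circle and collects points at a rate of order $\eta^{1/3}$. With a coarse discretization, it collects most points while its heading is nearly constant, and it can afford this for only an $O(\eta)$ fraction of the time.

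Fix a small $\eta>0$ and put $\omega=\eta^5$. Let $f\le1/\omega$ be a continuous density supported on the annulus $\big||\x|-1-\eta\big|\le\omega$. In this section $C$ and $c$ are absolute, while $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$.

Apply \eqref{eq:adm} to the circles centered at the origin that make up the annulus. By Lemma~\ref{lem:rate}(iii), an admissible $w$ has average at most $C\eta^{-1/3}$ on each of them. Theorem~\ref{thm:main} then gives, w.h.p.,
\begin{equation}\label{eq:annulus}
L_n\le C\eta^{-1/3}\omega^{1/3}n^{2/3}.
\end{equation}

\begin{lemma}[Edges of a $d$-tour]\label{lem:edges}
Let $d=o(n^{1/3})$. W.h.p.\ the following hold.
\begin{enumerate}
\item $L_n(d)=O(n^{2/3})$.
\item If $n-1$ consecutive edges of a $d$-tour have lengths $y_i\,\omega^{1/3}\delta$, then $\prod_iy_i(1+y_i)^4\ge6^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Say that one point precedes another if their difference satisfies $\Delta x>0$ and $|\Delta y|\le(\Delta x)^2/6$. This is a partial order. By (F1), any totally ordered subset can be visited with heading zero at cost $O(1)$. By Dilworth's theorem, it suffices to bound the size of an antichain.

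Sort an antichain by ordinate. Consecutive points satisfy $|\Delta x|\le\sqrt{6\Delta y}$, and the increments $\Delta y$ sum to at most $4$. For any $\theta>0$, the expected number of such sequences of length $k$ is at most
\[
n\,e^{4\theta}\Big(\frac n\omega\int_0^\infty2\sqrt{6y}\,e^{-\theta y}\,dy\Big)^{k-1}=n\,e^{4\theta}\big(Cn\,\theta^{-3/2}/\omega\big)^{k-1}.
\]
Choose $\theta=O(n^{2/3})$ so that the last base equals $1/2$. The bound then tends to zero for some $k=O(n^{2/3})$.

(ii) From a fixed configuration, a curve of length $x$ ends in a rectangle of area $2x^3$. It can end with at most $1+xd/\pi$ of the allowed headings. So, among $n$ independent points, the expected number of allowed configurations within Dubins distance $y\,\omega^{1/3}\delta$ is at most $2y^3(1+y)$.

Give each configuration the weight $\phi(y)=y^{-1}(1+y)^{-4}$. Since $-\phi'(y)\le5y^{-2}(1+y)^{-4}$, the expected total weight is at most $\int_0^\infty10y(1+y)^{-3}dy=5$. Integrating one point at a time, the expected sum of $\prod_i\phi(y_i)$ over all orders and headings is at most $nd\,5^{n-1}$. By Markov's inequality, w.h.p.\ no term exceeds $6^n$.
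\end{proof}

\begin{lemma}[Time spent at few headings]\label{lem:time}
Let $\Theta$ be a finite union of intervals of headings, of total measure $2\pi p$. Let $\mathcal A=\{\x:\big||\x|-1-\eta\big|\le2\omega\}$. Any tour $T'$ of the points spends time at most $(C\eta+O(p))|T'|$ in $\mathcal A$ with its heading in $\Theta$.
\end{lemma}

\begin{proof}
The tour consists of shortest Dubins curves, so it stays in a disc of radius $C$. Let $u$ and $v$ be the components of the position $\x$ along the unit tangent and the unit normal. Then
\[
(|\x|^2/2)'=u,\qquad u'=1+\kappa v,\qquad v'=-\kappa u .
\]
All integrals below are taken around the tour, so derivatives integrate to zero.

Let $H$ be a function of $|\x|^2/2$ that has slope one on $\mathcal A$, has slope zero elsewhere, and satisfies $|H|\le C\omega$. Integrating $(Hu)'$ gives $\int\mathbf 1_{\mathcal A}u^2\le C\omega|T'|$. The time spent in $\mathcal A$ with $|u|\ge\eta^2$ is therefore at most $C\eta|T'|$.

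Let $\chi_1(|\x|)$ decrease linearly from one to zero between $1+2\eta$ and $1+3\eta$. Let $\chi_2(u)$ do the same between $|u|=\eta^2$ and $|u|=2\eta^2$. Both are constant elsewhere. Put $\chi=\chi_1\chi_2$. Integrating the derivative of $\chi_1\int_0^u\chi_2$ gives $\int\chi(1+\kappa v)\le2\eta|T'|$. Wherever $\chi\ne0$ we have $1+\kappa v\ge-3\eta$. Hence
\begin{equation}\label{eq:lyap}
\int\chi\,(1+\kappa v)\,\mathbf 1_\Theta(\alpha)\le5\eta|T'| .
\end{equation}

The function $\Psi(\alpha)=\int_0^\alpha(\mathbf 1_\Theta-p)$ is periodic and satisfies $|\Psi|\le2\pi p$. Moreover, $\kappa\mathbf 1_\Theta(\alpha)=\Psi(\alpha)'+p\kappa$ almost everywhere. The derivative of $\chi v$ is bounded in terms of $\eta$, so integration by parts gives $\int\chi v\kappa\mathbf 1_\Theta=O(p)|T'|$. By \eqref{eq:lyap}, $\int\chi\mathbf 1_\Theta\le(5\eta+O(p))|T'|$. This bounds the remaining time, because $\chi=1$ in $\mathcal A$ when $|u|\le\eta^2$.
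\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
By Lemma~\ref{lem:edges}(i), $|T|=O(n^{2/3})$. We may assume that $|T'|\le KL_n$, so also $|T'|=O(n^{2/3})$. Choose $h\to\infty$ with $h\delta d\to0$. Call a consecutive pair of $T$ \emph{short} if it is also consecutive in $T'$ and its edge has length at most $h\delta$ in both tours. All but $k+O(n/h)=o(n)$ pairs are short.

We apply Lemma~\ref{lem:edges}(ii) to $T$. The $o(n)$ pairs that are not short have $\sum y_i=O(n)$. By concavity, they contribute at most $o(n)$ to $\sum_i\log\big(y_i(1+y_i)^4\big)$. By concavity again, the mean $\bar y$ over the short pairs satisfies $\bar y(1+\bar y)^4\ge1/6-o(1)$. Hence $\bar y\ge1/10$. A short edge is longer than its chord by a factor $1+o(1)$. The short edges therefore have total length at least $\omega^{1/3}n^{2/3}/11$ in $T'$.

On a Dubins curve of length at most $h\delta$, every heading is within $h\delta$ of the direction of the chord. We apply this to both tours. Along a short edge, the heading of $T'$ then lies in the set $\Theta$ of angles within $2h\delta$ of a multiple of $\pi/d$. This set has measure $o(1)$, and the edge lies in $\mathcal A$. Lemma~\ref{lem:time} gives
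\[
|T'|\ge c\,\eta^{-1}\omega^{1/3}n^{2/3}.
\]
By \eqref{eq:annulus}, $|T'|\ge c\,\eta^{-2/3}L_n$. It remains to choose $\eta$ so that $c\,\eta^{-2/3}\ge K$.
\end{proof}

\section{Conclusion and Future Work}

For random points whose density is continuous on a polygon, we located the optimal Dubins tour length within an asymptotic factor of $3/2$ and gave an algorithm that attains this factor. Order $n^{1/3}$ equally spaced headings suffice for this guarantee. With $o(n^{1/3})$ headings, no guarantee holds for all densities, even after the headings are re-optimized.

The results are asymptotic, and we have not tested the algorithm on instances of practical size. It remains open whether $L_n/n^{2/3}$ converges and whether a polynomial-time algorithm can achieve ratio $1+\eps$. It is also open whether a linear number of three-point reinsertions, chosen by local search, can repair a coarsely discretized tour.

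\appendix
\section{Proof of Results}

For locations $\z_1,\dots,\z_k$, let $\rho_j(\z_1,\dots,\z_k)$ be the probability that all of them are live after round $j$, when they are added to the Poisson process of step (i).

\begin{lemma}[Asymptotic independence]\label{lem:indep}
Fix $j$, $k$ and $R$, and let $u_j$ be given by \eqref{eq:rec}. Then
\[
\rho_j(\z_1,\dots,\z_k)=\big(u_j(\x)/u_0(\x)\big)^k+o(1),
\]
uniformly over $\x\in P$ and over locations within $R\delta$ of $\x$ whose pairwise distances are at least $\delta^{3/2}$.
\end{lemma}

\begin{proof}
We use induction on $j$, for all $k$ and $R$ at once. The case $j=0$ is trivial. The copies placed in round $j$ form a Poisson process that is independent of the points and of the earlier rounds. Its intensity has density $O(\delta^{-2})$ in the variables $(\psi,\xi)$.

\emph{The blocks through the $\z_i$.} Let $\mathcal T$ be the union of the blocks of an unmoved template. It has area $O(\delta^2)$. For fixed $\psi$, we change variables from $\xi$ to the preimage $\y$ of $\z_1$.

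By Lemma~\ref{lem:templates}(iii), two different arcs meet in finitely many points. The part of $\mathcal T$ covered by two blocks therefore has area $o(\delta^2)$. So the copies that contain $\z_1$ in two blocks have intensity $o(1)$.

The copies whose blocks contain both $\z_1$ and $\z_2$ have intensity at most
\[
O(\delta^{-2})\int_{\mathcal T}\big|\{\psi:\y+\mathrm{Rot}_{-\psi}(\z_2-\z_1)\in\mathcal T\}\big|\,d\y .
\]
Within distance $O(\delta)$ of $\y$, the set $\mathcal T$ lies in boundedly many straight strips of width $O(\delta^2)$. A circle of radius at least $\delta^{3/2}$ meets these strips in a total angle $o(1)$. This intensity is therefore also $o(1)$.

Now describe a block through $\z_i$ by its arc $e$ and by the block coordinates of $\z_i$. Summing over the blocks of $e$ gives a Riemann sum for $b_e(\x)$. We conclude that, up to an error $o(1)$ in total variation, the blocks through $\z_1,\dots,\z_k$ form $k$ independent Poisson processes. For each $e$, their intensity per unit area in block coordinates is
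\begin{equation}\label{eq:intensity}
\beta\lambda_eb_e(\x)/(M\ell).
\end{equation}

The expected number of these blocks is bounded, and their directions have bounded density. So w.h.p.\ any two of the directions differ by at least $\delta^{1/2}$ modulo $\pi$. Each block lies in a strip of width $O(\delta^2)$. Any two of them then overlap in area $O(\delta^{7/2})=o(1/n)$, and w.h.p.\ the overlaps contain no Poisson point.

\emph{The live points in these blocks.} Condition on such a family of blocks, of bounded size. Condition also on the event that every $\z_i$ is live after round $j-1$. By induction, this event has probability $(u_{j-1}/u_0)^k+o(1)$, which is bounded away from zero. By (F4), the other live points have correlation functions
\[
\frac{\rho_{j-1}(\z_1,\dots,\z_k,\y_1,\dots,\y_r)}{\rho_{j-1}(\z_1,\dots,\z_k)}\prod_{q=1}^rn\,g(\y_q).
\]
In block coordinates these are at most $C^r$.

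Only an $O(\delta^{1/2})$ fraction of a block lies within $\delta^{3/2}$ of a given point. The induction hypothesis therefore applies to all tuples $(\y_1,\dots,\y_r)$ outside a set of measure $o(1)$. It shows that the correlation functions tend in measure to $u_{j-1}^r$. By (F5), the other live points in the blocks are, up to $o(1)$ in total variation, independent Poisson processes of intensity $u_{j-1}$.

\emph{Survival of round $j$.} Let $p_e(x,y)$ be the probability that a point at $(x,y)$ is selected when it is added to such a process. By (F4), the integral of $p_e$ over the block equals $\mu_e(u_{j-1})/u_{j-1}$. By \eqref{eq:intensity}, no $\z_i$ is selected with conditional probability
\[
\exp\Big(-k\,\frac{\beta}{M}\sum_e\frac{\lambda_e\,b_e(\x)\,\mu_e(u_{j-1})}{\ell\,u_{j-1}}\Big)+o(1)=\Big(\frac{u_j}{u_{j-1}}\Big)^k+o(1).
\]
This completes the induction.
\end{proof}

\begin{lemma}[Concentration in a cell]\label{lem:conc}
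Let $Q$ be a square of side $n^{-0.41}$, and let $Z$ be the number of live points in $Q\cap P$ after round $M$. Then $\Pr(|Z-\E Z|>n^{0.17})=O(n^{-2})$.
\end{lemma}

\begin{proof}
Blocks have diameter $O(\delta)$ and $M$ is fixed. So $Z$ is determined by the points in a disc of radius $O(\delta)$ and by the blocks that meet this disc. These points, and the copies that own these blocks, have total intensity $O(n^{1/3})$. Each copy has $O(1)$ blocks that meet the disc.

Partition the spaces of points and copies into $O(n^{1/3})$ parts of intensity at most one. The contents of the parts are independent. Let $Z_i$ be the value of $Z$ after part $i$ is resampled.

The following holds before and after resampling, except with probability smaller than any power of $n$. Part $i$ holds at most $\log^2n$ items, and each point lies in at most $\log^2n$ blocks. In a given round, a block can change its selection only if it was resampled or if it contains a point whose status has changed. A chain has at most $\ell/\zeta$ points. Each round therefore increases the number of changed points by at most a polylogarithmic factor.

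On the exceptional event, we bound $|Z-Z_i|$ by the number of points in $Q$ in the two samples. It follows that $Z-Z_i$ has $L^p$ norm $(\log n)^{O(1)}$ for each fixed $p$.

The differences of the Doob martingale of $Z$ satisfy the same bound. Burkholder's inequality gives $(\E|Z-\E Z|^p)^{1/p}\le n^{1/6}(\log n)^{O(1)}$ for each fixed $p\ge2$. Since $1/6<0.17$, Markov's inequality with large $p$ proves the claim.
\end{proof}

\end{document}
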